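\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}

\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\eb}{\eta_{\mathrm b}}
\newcommand{\es}{\eta_{\mathrm s}}
\newcommand{\tab}{\theta_{\mathrm{AB}}}
\newcommand{\tsa}{\theta_{\mathrm{SA}}}
\newcommand{\tsb}{\theta_{\mathrm{SB}}}

\begin{document}

\title{The MINE GOLD Market Share Game: A Short Proof of Equilibrium Existence and a Counterexample to Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a TV white space network, geo-location databases can sell channel information whose value grows with the number of buyers. Luo, Gao, and Huang modeled such a market (MINE GOLD). Their main result asserts that the databases' market share competition game has a unique Nash equilibrium when the network externalities follow power laws. In this paper, we give a short proof of the existence half, for any number of databases, any costs, and any continuous externality functions. The game has an exact potential, so it suffices to maximize a continuous function on a cube. The uniqueness half is false: we exhibit a duopoly with a linear externality and two interior equilibria that rank the databases in the same order. We then prove uniqueness up to relabeling for databases with zero costs and a common strictly increasing power law, provided that the share of sensing devices is fixed, or that sensing is sufficiently cheap and valuable. We also give direct proofs of the two theorems of Luo \emph{et al.} on the devices' market equilibrium, under their hypotheses and with a boundary correction.
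\end{abstract}

\section{Introduction}

\subsection{Motivations}

A white space device (WSD) can find a good TV channel by sensing, which costs energy, or by consulting a geo-location database. Databases are run by companies and need a source of revenue. In \cite{LGH}, Luo, Gao, and Huang proposed that they sell information about channel quality. This market has a \emph{positive network externality}, since a database with more subscribers can predict interference more accurately.

After two theorems on the WSDs' response to fixed prices, the analysis in \cite{LGH} turns to the \emph{market share competition game} (MSCG). Here each of $M$ databases chooses its market share, and prices adjust to support the chosen shares. We regard the resulting statement \cite[Lemma 3, Propositions 7 and 8]{LGH} as the main theorem of that paper.

\begin{claim}
If the externality functions are power laws, then for every $M\ge2$ the MSCG has a pure Nash equilibrium, and this equilibrium is unique.
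\end{claim}

The existence argument in \cite{LGH} uses supermodularity for $M=2$. For larger $M$, it uses the power law to study the signs of first and second derivatives, aiming at quasi-concavity and a fixed point theorem. The uniqueness argument rests on a dominant diagonal condition, which is asserted without verification.

\subsection{Contributions}

We address two questions:
\begin{itemize}
\item \emph{Is there one elementary reason for existence that works for every number of databases?}
\item \emph{When is the equilibrium actually unique?}
\end{itemize}
The first answer comes from a symmetry: the revenue that database $m$ loses to database $n$ equals the revenue that $n$ loses to $m$. Our results are as follows.

\begin{itemize}
\item \emph{Existence.} The MSCG has a pure Nash equilibrium for all $M$, all costs, and all continuous externality functions (Theorem~\ref{thm:exist}). The proof is one identity followed by the extreme value theorem. It uses no derivatives, concavity, or fixed point theorem.

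\item \emph{Failure of Uniqueness.} The Claim cannot be proved at full strength, because its second half is false. Proposition~\ref{prop:counter} gives two equilibria, both with positive shares ordered as in \cite{LGH}.

\item \emph{Corrected Uniqueness.} Suppose that the databases have zero costs and a common strictly increasing power law. Then the equilibrium is unique up to relabeling, if the sensing share is fixed or two explicit inequalities on sensing hold (Theorem~\ref{thm:unique}). In the same setting, we give a sufficient condition for uniqueness among ordered interior equilibria with positive costs.

\item \emph{Market Equilibrium.} We prove Theorems 1 and 2 of \cite{LGH} directly. The first assumes a slowly growing externality, and the second assumes positive shares and ordered utilities. In both, one threshold must be truncated at $1$.
\end{itemize}
No result of \cite{LGH} is used in our proofs.

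Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} describes the model. Sections~\ref{sec:mono} and~\ref{sec:oligo} treat the monopoly and oligopoly markets. Section~\ref{sec:num} presents numerical counterexamples, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

The closest work is \cite{LGH}, from which we take the model and the MSCG. In \cite{HySIM,Integrated}, Luo \emph{et al.} studied competition between one database and one spectrum licensee. They again obtained existence from supermodularity, and gave sufficient conditions for uniqueness.

The demand side is the vertical differentiation model of Mussa and Rosen \cite{MR}. In \cite{GalOr}, Gal-Or studied quantity competition with such demand, and our price formula is the usual inverse demand of that setting. In \cite{KS}, Katz and Shapiro studied quantity competition with network externalities. In \cite{AEG}, Amir \emph{et al.} proved the existence of symmetric equilibria with firm-specific networks. In \cite{SV}, Singh and Vives showed how price and quantity competition lead to different outcomes.

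The potential method is standard. In \cite{MS}, Monderer and Shapley developed the theory of potential games, and in \cite{Slade}, Slade studied oligopolies that act as if they maximized one function. In \cite{Ui}, Ui showed that games with symmetric pairwise interactions have a potential, and this is the construction that we use. In \cite{Berry}, Berry \emph{et al.} applied potentials to quantity competition in shared spectrum. Our contribution to the existence question is to observe that the MSCG has this pairwise form, even though service qualities and their ranking vary with the strategies.

\section{System Model}\label{sec:model}

\subsection{Databases and White Space Devices}

There are $M$ databases and a unit mass of WSDs, whose types $\theta$ are uniform on $[0,1]$. Each WSD picks one service $j\in\{0,\dots,M+1\}$ and receives the payoff $\theta A_j-\pi_j$. The services are:
\begin{itemize}
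\item[(i)] the free basic service, with $A_0=B$ and $\pi_0=0$;
\item[(ii)] the advanced service of database $m\in\{1,\dots,M\}$, with utility $A_m$ and price $\pi_m\ge0$;
\item[(iii)] sensing, with $A_{M+1}=S>B$ and $\pi_{M+1}=c>0$.
\end{itemize}
We write $\eb$, $\eta_m$, and $\es$ for the corresponding market shares, and $\be=(\eta_1,\dots,\eta_M)$. Database $m$ has an operational cost $c_m\ge0$ per subscriber and earns $(\pi_m-c_m)\eta_m$.

\subsection{Positive Network Externality}

\begin{assumption}
$A_m=g_m(\eta_m)$, where $g_m:[0,1]\to[B,S]$ is continuous.
\end{assumption}

We state further conditions only where we need them. The \emph{power laws} in the Claim are
\begin{equation}\label{eq:power}
g_m(\eta)=\alpha_m+(\beta_m-\alpha_m)\eta^{\gamma_m},\qquad B\le\alpha_m\le\beta_m\le S,\quad 0<\gamma_m\le1 .
\end{equation}

\subsection{Two-Stage Interaction Model}

The databases compete in Stage I, and the WSDs choose their services in Stage II.

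\begin{definition}[Market Equilibrium]
Given the prices, $\be$ is a market equilibrium if the WSDs' best choices under the utilities $g_m(\eta_m)$ give each database $m$ the share $\eta_m$.
\end{definition}

\section{Monopoly Information Market}\label{sec:mono}

Let $M=1$, and write $g$ and $\eta$ for $g_1$ and $\eta_1$. The types that are indifferent between two services are
\[
\tab(\eta)=\frac{\pi_1}{g(\eta)-B},\qquad
\tsa(\eta)=\frac{c-\pi_1}{S-g(\eta)},\qquad
\tsb=\frac{c}{S-B}.
\]

\begin{theorem}[Monopoly Market Equilibrium]\label{thm:mono}
Suppose that $g$ is non-decreasing, differentiable on $(0,1)$, and strictly between $B$ and $S$. Suppose also that
\begin{equation}\label{eq:slow}
\tsa(\eta)\cdot\frac{g'(\eta)}{g(\eta)-B}\cdot\frac{S-B}{S-g(\eta)}\le1
\qquad\text{for all }\eta\in(0,1).
\end{equation}
Then there is exactly one market equilibrium $\eta^*$.
\begin{itemize}
\item[(a)] If $\tab(0)<\min\{\tsb,1\}$, then $\eta^*=\min\{\tsa(\eta^*),1\}-\tab(\eta^*)>0$.
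\item[(b)] Otherwise, $\eta^*=0$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:slow} is implied by condition (7) of \cite{LGH}, so for $c\le S-B$ this contains \cite[Theorem 1]{LGH}. For larger $c$, the truncation of $\tsb$ is necessary. Indeed, if $1<\tab(0)<\tsb$, then the equilibrium is $0$ and does not solve the equation in (a).

\section{Oligopoly Information Market}\label{sec:oligo}

\subsection{Stage II - Market Equilibrium}

As in \cite{LGH}, we label the databases by increasing utility and consider positive shares. Define
\[
\theta_m=\frac{\pi_m-\pi_{m-1}}{A_m-A_{m-1}},\qquad m=1,\dots,M+1 .
\]

\begin{theorem}[Oligopoly Market Equilibrium]\label{thm:oligo}
Suppose that all $\eta_m>0$ and $B<g_1(\eta_1)<\dots<g_M(\eta_M)<S$. For any prices, $\be$ is a market equilibrium if and only if
\begin{equation}\label{eq:shares}
\eta_m=\theta_{m+1}-\theta_m\quad(m<M),\qquad
\eta_M=\min\{\theta_{M+1},1\}-\theta_M .
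\end{equation}
\end{theorem}

This is \cite[Theorem 2]{LGH}, where $\theta_{M+1}\le1$ is tacitly assumed.

\subsection{Stage I - Market Share Competition Game}

We first express the prices through the shares. Let $a_m=g_m(\eta_m)-B$ and $a_0=0$. By \eqref{eq:shares}, we have $\theta_k=1-\es-\sum_{n=k}^M\eta_n$ for $k\le M$. Hence\footnote{The formula printed in \cite[Section V-B]{LGH} uses $m$ both as a free index and as a summation index. Equation \eqref{eq:inverse} is what its derivation gives.}
\begin{equation}\label{eq:inverse}
\pi_m=\sum_{k=1}^m\theta_k(a_k-a_{k-1})
=(1-\es)a_m-\sum_{n=1}^M\eta_n\min\{a_m,a_n\}.
\end{equation}
The sensing share is treated in two ways in \cite{LGH}. Both have the form $1-\es=L+\rho\sum_n\eta_na_n$.
\begin{itemize}
\item \emph{Fixed sensing:} $\rho=0$ and $L\in(0,1]$. The oligopoly derivatives in the appendix of \cite{LGH} are computed with $\es$ held constant. The case $L=1$ means that nobody senses.
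\item \emph{Responsive sensing:} $\rho=1/(S-B)$ and $L=c/(S-B)$. This follows from \eqref{eq:inverse} and $\theta_{M+1}=1-\es$. For $M=1$, it gives the low sensing cost formula (11) of \cite{LGH}.
\end{itemize}

\begin{definition}[MSCG]
Fix one of the two sensing regimes. Each database $m$ chooses $\eta_m\in[0,1]$ and receives
\begin{equation}\label{eq:payoff}
\Pi_m(\be)=\eta_m\Big(La_m-c_m-\sum_{n=1}^M\eta_nK_{mn}\Big),\qquad
K_{mn}=\min\{a_m,a_n\}-\rho\,a_ma_n .
\end{equation}
A (pure) Nash equilibrium is a profile at which no database gains by changing its own share.
\end{definition}

Formula \eqref{eq:payoff} re-ranks the databases when one overtakes another. One may instead read \cite{LGH} as keeping the original ranking, which replaces $\min\{a_m,a_n\}$ by $a_{\min\{m,n\}}$. We call this the \emph{fixed-label variant}, and we mention it explicitly when a result covers it.

In either version, $K_{mn}=K_{nm}$, and this number depends only on $\eta_m$ and $\eta_n$. This suggests counting each pair of databases once:
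\begin{equation}\label{eq:potential}
\Phi(\be)=\sum_{m}\eta_m(La_m-c_m)-\sum_{m\le n}\eta_m\eta_nK_{mn}.
\end{equation}

\begin{theorem}[Existence]\label{thm:exist}
For any $M$, any costs, any continuous $g_1,\dots,g_M$, and either sensing regime, the MSCG has a Nash equilibrium. In fact, every maximizer of $\Phi$ on $[0,1]^M$ is one. The same holds for the fixed-label variant.
\end{theorem}

The proof also applies when profiles and deviations are restricted to any nonempty compact subset of the cube, such as the set of weakly ordered profiles. Under mild conditions, no restriction is needed to keep the two remaining shares
\begin{equation}\label{eq:rest}
\es=1-L-\rho\sum_n\eta_na_n,\qquad \eb=1-\es-\sum_n\eta_n
\end{equation}
nonnegative at equilibrium.

\begin{lemma}[Feasibility]\label{lem:feasible}
Suppose that $g_m>B$ on $(0,1]$ for all $m$. Then every Nash equilibrium has $\eb\ge0$. It also has $\es\ge0$ if sensing is fixed or if $c\le S-\max_{m,\eta}g_m(\eta)$.
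\end{lemma}

We now turn to uniqueness. Relabeling identical databases can produce new equilibria for a trivial reason. We therefore call an equilibrium \emph{regular} if $0<\eta_1<\dots<\eta_M<1$, in line with the conventions of \cite{LGH}. Even regular equilibria need not be unique.

\begin{proposition}[Non-Uniqueness]\label{prop:counter}
Let $M=2$, $L\in(0,1]$, $h=L/56$, $S>B+2$, and
\[
g_1(\eta)=g_2(\eta)=B+L+\eta,\qquad c_1=2079h^2,\qquad c_2=2188h^2 .
\]
\begin{itemize}
\item[(a)] With fixed sensing, both $(7h,13h)$ and $(9h,11h)$ are regular Nash equilibria.
\item[(b)] With responsive sensing, $L<1$, and $c=L(S-B)$, there are two regular Nash equilibria with $\eb,\es>0$ for all sufficiently large $S$.
\end{itemize}
Both statements also hold for the fixed-label variant.
\end{proposition}

A condition on the costs restores uniqueness.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let all databases have the same power law \eqref{eq:power}, with parameters $\alpha<\beta$ and $\gamma$. Suppose that sensing is fixed, or that it is responsive and
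\begin{equation}\label{eq:sensing}
c\le S-\beta,\qquad 3\big[\beta-B+\gamma(\beta-\alpha)\big]\le S-B .
\end{equation}
\begin{itemize}
\item[(a)] If a regular equilibrium satisfies $(\alpha-B)\eb\ge c_1\ge\dots\ge c_M$, then it is the only regular equilibrium.
\item[(b)] If all $c_m=0$, then there is exactly one regular equilibrium, and the Nash equilibria are exactly its $M!$ relabelings.
\end{itemize}
\end{theorem}

\section{Numerical Results}\label{sec:num}

All numbers in this section are exact.

\subsection{Two Equilibria with the Same Ranking}

Table~\ref{tab:eq} lists the equilibria of Proposition~\ref{prop:counter}(a). Both have positive profits, and in both the larger database charges more. At the second one, in the units of the table,
\[
-\frac{\partial^2\Pi_2}{\partial\eta_2^2}=66<74=-\frac{\partial^2\Pi_2}{\partial\eta_1\partial\eta_2}.
\]
Thus the dominant diagonal condition asserted in \cite{LGH} fails. The example meets every hypothesis of Theorem~\ref{thm:unique} except those on the operational costs, so these cannot simply be dropped.

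\begin{table}[h]
\centering
\caption{Two equilibria. Shares, prices, and profits are in units of $h$, $h^2$, and $h^3$.}
\label{tab:eq}
\begin{tabular}{|c|c|c|c|}
\hline
$(\eta_1,\eta_2)$ & $\eb$ & $(\pi_1,\pi_2)$ & $(\Pi_1,\Pi_2)$\\
\hline
$(7,13)$ & $36$ & $(2268,2526)$ & $(1323,4394)$\\
$(9,11)$ & $36$ & $(2340,2430)$ & $(2349,2662)$\\
\hline
\end{tabular}
\end{table}

\subsection{Share Competition vs Price Competition}

Like the Claim, our Stage I results concern the MSCG. Proposition 6 of \cite{LGH} asserts that its equilibria are also equilibria of the game in which databases choose prices. This fails for the familiar reason that fixing a rival's share differs from fixing its price \cite{SV}.

Take $B=0$, $g_1\equiv1$, $g_2\equiv2$, $S=c=3$, and zero operational costs, so that nobody senses. The payoffs are $\eta_1(1-\eta_1-\eta_2)$ and $\eta_2(2-\eta_1-2\eta_2)$. The equilibrium shares are $(2/7,3/7)$, with prices $(2/7,6/7)$, and database 1 earns $8/98$. If $\pi_2$ stays at $6/7$, then database 1 can charge $3/14$, obtain the share $3/7$, and earn $9/98$.

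\section{Conclusion}\label{sec:concl}

In this paper, we showed that the MSCG has an exact potential, which gives a pure equilibrium for all continuous externality functions. Uniqueness fails for general costs. For a common strictly increasing power law and zero costs, it holds up to relabeling under fixed sensing or under \eqref{eq:sensing}.

We have not settled uniqueness for databases with different externality functions. We also leave it open for responsive sensing outside \eqref{eq:sensing}, a range that includes the simulation parameters of \cite{LGH}. Two other games need a separate analysis: the price game, and a share game in which a deviation can switch the sensing regime.

\appendix

\subsection{Proof for Theorem \ref{thm:mono}}

\begin{proof}
Write $u=\tsa$ and $v=\tab\ge0$. The database attracts the types in $(v,u)\cap[0,1]$. So the equilibria are the fixed points of the continuous map $F=\max\{\min\{u,1\}-v,0\}$.

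Since $(S-B)\tsb=(S-g)u+(g-B)v$, we have $v<u$ if and only if $v<\tsb$. Hence $F$ is positive exactly on $I=\{\eta:v(\eta)<\min\{\tsb,1\}\}$. As $v$ is non-increasing, $I$ is empty or an interval ending at $1$. In its interior, $0\le v<u$, so \eqref{eq:slow} gives
\[
-v'\le u'-v'=g'\cdot\Big(\frac{u}{S-g}+\frac{v}{g-B}\Big)<1 .
\]
Thus $F(\eta)-\eta=\min\{u-v-\eta,\,1-v-\eta\}$ is strictly decreasing on $I$. Outside $I$, it equals $-\eta$. By continuity, it is strictly decreasing on $[0,1]$. It is nonnegative at $0$ and nonpositive at $1$, so it has exactly one zero. This zero is positive if and only if $0\in I$, which gives (a) and (b).
\end{proof}

\subsection{Proof for Theorem \ref{thm:oligo}}

\begin{proof}
Moving from service $m-1$ to service $m$ changes the payoff of type $\theta$ by $(A_m-A_{m-1})(\theta-\theta_m)$. So the subscribers of database $m$ lie in $J_m=[\theta_m,\theta_{m+1}]\cap[0,1]$. Since all $\eta_m>0$, either side of the stated equivalence forces $0\le\theta_1<\dots<\theta_{M+1}$ and $\theta_M<1$.

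Under these inequalities, the payoff of a type in $(\theta_m,\theta_{m+1})$ rises up to service $m$ and falls afterwards. So database $m$ attracts all of $J_m$, apart from its endpoints. The length of $J_m$ is the right-hand side of \eqref{eq:shares}.
\end{proof}

\subsection{Proof for Theorem \ref{thm:exist}}

\begin{proof}
Since $K_{mn}=K_{nm}$, the terms of \eqref{eq:potential} that carry the index $m$ add up to \eqref{eq:payoff}. Hence $\Phi-\Pi_m$ does not depend on $\eta_m$. The continuous function $\Phi$ attains its maximum on $[0,1]^M$, say at $\be^*$. If $\be$ differs from $\be^*$ only in coordinate $m$, then
\[
\Pi_m(\be)-\Pi_m(\be^*)=\Phi(\be)-\Phi(\be^*)\le0 .\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:feasible}}

\begin{proof}
If all shares are zero, then $\eb=L>0$. Otherwise, let $m$ have the smallest $a_m$ among the databases with positive shares. By \eqref{eq:inverse}, it earns $\eta_m(a_m\eb-c_m)$. It could earn $0$ by leaving, so $\eb\ge0$.

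With fixed sensing, $\es=1-L\ge0$. With responsive sensing, put $\bar a=\max_{m,\eta}g_m(\eta)-B$. From $\eb\ge0$ and \eqref{eq:rest}, we get $1-\es\le L+\rho\bar a(1-\es)$. The hypothesis on $c$ says that $0<L\le1-\rho\bar a$, so $1-\es\le1$.
\end{proof}

\subsection{Proof for Proposition \ref{prop:counter}}

\begin{proof}
(a) Measure shares, costs, and profits in units of $h$, $h^2$, and $h^3$. By \eqref{eq:payoff}, a database with cost $k$ and share $t$, facing a rival with share $v$, earns
\[
t\big(R-t^2-v\min\{t,v\}\big),\qquad R=3136-56v-k .
\]
The derivative in $t$ is $D_-(t)=R-3t^2-2vt$ for $t<v$, and $D_+(t)=R-3t^2-v^2$ for $t>v$. Both polynomials are strictly decreasing for $t\ge0$. Substitution gives
\[
\begin{array}{c|c|c|c|l|l}
\text{profile}&\text{database}&v&R&\text{stationary point}&\text{other branch}\\ \hline
(7,13)&1&13&329&D_-(7)=0&D_+(13)=-347\\
(7,13)&2&7&556&D_+(13)=0&D_-(7)=311\\
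(9,11)&1&11&441&D_-(9)=0&D_+(11)=-43\\
(9,11)&2&9&444&D_+(11)=0&D_-(9)=39
\end{array}
\]
In every row, the payoff therefore increases up to the proposed share and decreases after it. In the fixed-label variant, database 1 has derivative $D_-$ everywhere and database 2 has derivative $D_+$ everywhere, so the same conclusion holds.

(b) Responsive sensing adds to each payoff $\rho$ times a fixed polynomial, and $\rho\to0$ as $S\to\infty$. At $\rho=0$, the two first-order conditions at a profile $(t_1,t_2)$ with $t_1<t_2$ have the Jacobian
\[
-\begin{pmatrix}6t_1+2t_2&56+2t_1\\56+2t_1&6t_2\end{pmatrix}.
\]
Its determinant is $404$ at $(7,13)$ and $-460$ at $(9,11)$. By the implicit function theorem, both solutions persist for small $\rho$.

In (a), each derivative was used on a compact interval where it has either no zero or one simple interior zero. These sign patterns survive small changes of $\rho$ and $v$. So the perturbed solutions remain global best responses in both versions of the game. Finally, $\eb\to36h>0$ and $\es\to1-L>0$.
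\end{proof}

\subsection{Proof for Theorem \ref{thm:unique}}

\begin{proof}
Let $g$ be the common power law. Put $y(t)=t\,(g(t)-B)$ and
\[
p(t)=y'(t)=\alpha-B+(1+\gamma)(\beta-\alpha)t^\gamma .
\]
On $(0,1)$, we have $p>0$, $p'>0$, $p''\le0$, and $3\rho p<1$. In particular, $t-\rho y(t)$ is strictly increasing. By \eqref{eq:rest}, every profile satisfies
\begin{equation}\label{eq:budget}
\eb+\sum_n\big(\eta_n-\rho y(\eta_n)\big)=L .
\end{equation}

(a) Near a regular equilibrium,
\[
\Pi_m=y(\eta_m)\Big(L+\rho\sum_ny(\eta_n)-\sum_{n\ge m}\eta_n\Big)-\eta_m\Big(c_m+\sum_{n<m}y(\eta_n)\Big).
\]
Differentiating in $\eta_m$ and then using \eqref{eq:budget} gives $G_m(\eta_m)=0$, where
\[
G_m(t)=p(t)\big(\eb+\rho y(t)\big)-y(t)-c_m+\sum_{n<m}\big(\eta_np(t)-y(\eta_n)\big).
\]
Here $\eb$ and the $\eta_n$ are held at their equilibrium values.

Take two regular equilibria, one of which satisfies the cost condition. Name them $\be$ and $\tilde\be$ so that $\eb\le\tilde\eta_{\mathrm b}$. Then $\tilde\be$ satisfies the cost condition, and $\tilde\eta_{\mathrm b}\ge0$ by Lemma~\ref{lem:feasible}. Its functions $\tilde G_m$ are strictly concave, because
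\[
\tilde G_m''=p''\cdot\Big(\tilde\eta_{\mathrm b}+\sum_{n<m}\tilde\eta_n+\rho y\Big)+(3\rho p-1)p'<0 .
\]
Each $\tilde G_m$ is also nonnegative at some point to the left of its zero $\tilde\eta_m$. Indeed, $\tilde G_1(0)=(\alpha-B)\tilde\eta_{\mathrm b}-c_1\ge0$. For $m\ge2$ and $x=\tilde\eta_{m-1}$, the equation $\tilde G_{m-1}(x)=0$ gives
\[
\tilde G_m(x)=c_{m-1}-c_m+xp(x)-y(x)=c_{m-1}-c_m+x^2g'(x)\ge0 .
\]
Therefore $\tilde G_m(t)<0$ for all $t\in(\tilde\eta_m,1]$.

Suppose that $\eta_m>\tilde\eta_m$ for some $m$. Take the first such $m$, and put $t=\eta_m$. For $n<m$, we have $\eta_n\le\tilde\eta_n<t$, and $x\mapsto xp(t)-y(x)$ is increasing on $[0,t]$. Hence
\[
0=G_m(t)\le\tilde G_m(t)<0,
\]
a contradiction. So $\eta_n\le\tilde\eta_n$ for all $n$. Together with $\eb\le\tilde\eta_{\mathrm b}$, equation \eqref{eq:budget} forces $\be=\tilde\be$.

(b) The game is symmetric and has an equilibrium by Theorem~\ref{thm:exist}. By (a), it suffices to show that every equilibrium becomes regular after sorting.

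First, $\eb>0$. This is clear if all shares are zero. Otherwise, a database $m$ with the smallest positive share earns $y(\eta_m)\eb$, and $\eb\ge0$ by Lemma~\ref{lem:feasible}. If $\eb=0$, then halving this share makes $\eb$ positive by \eqref{eq:budget}, and so yields a positive profit.

Next, no share is $0$, since a database that enters with a small enough share earns a positive profit. No share is $1$, since \eqref{eq:budget} would then give $\eb\le L-1+\rho(\beta-B)\le0$.

Finally, suppose that $\eta_m=\eta_n$ with $m\ne n$. As a function of its own share $t$, the payoff of database $m$ contains the term
\[
-t\eta_n\min\{g(t)-B,\,g(\eta_n)-B\}.
\]
At $t=\eta_n$, the derivative of this term jumps upward by $\eta_n^2g'(\eta_n)>0$. Every other term is differentiable there or has a jump of the same kind. This is impossible at an interior maximum, so the shares are distinct.
\end{proof}

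\end{document}
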